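\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\gap}{\widetilde{\Delta}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\epsbar}{\bar{\epsilon}}
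\newcommand{\epsst}{\epsilon^\star}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\alg}{\textsc{Widest}\xspace}
\newcommand{\moca}{\textsc{Moca}\xspace}

\title{Follow the Widest Interval:\\ A Short Proof of the Gap-Visitation Bound for\\ PAC Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wagenmaker, Simchowitz and Jamieson showed that a near-optimal policy of a tabular MDP can be found in a number of episodes governed by the \emph{gap-visitation complexity} of the instance. Their proof estimates the reachability of every state, groups states at several scales, and navigates by restarting a variance-sensitive regret minimizer.

We give a short proof of the whole theorem, including exact identification and computational efficiency, that needs none of these steps. Our algorithm plans to reach the widest unresolved confidence intervals and stops when the planned width is small. Its running time is bounded by the charging argument for greedy set cover. The only outside results we use are the inequalities of Hoeffding and Ville. The proof also improves the lower-order term, which becomes linear rather than cubic in $\log(1/\delta)$.
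\end{abstract}

\section{Introduction}

In PAC reinforcement learning, an agent explores an unknown Markov decision process (MDP) until it can name a policy that is $\epsilon$-optimal with probability $1-\delta$. The time this takes depends on how far apart the action values are, and on how often the agent can reach the states where the choice is unclear. \citet{wsj} combined the two effects in one quantity, the gap-visitation complexity $\cC(\cM,\epsilon)$. Their main theorem says that an algorithm, \moca, succeeds after about $H^2\cC(\cM,\epsilon)\log(1/\delta)$ episodes, where $H$ is the horizon, plus a term of order $1/\epsilon$.

The definition of $\cC(\cM,\epsilon)$ involves the largest probability with which each state can be reached, and an optimal allocation of visits among the states. The learner knows neither, and most of \moca is devoted to approximating them. This suggests a question:
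\begin{quote}
\emph{Must a learner estimate the quantities in the gap-visitation complexity in order to attain it, or can they be confined to the analysis?}
\end{quote}
We show that they can be confined to the analysis, and that the proof then becomes short.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \emph{One rule for sampling and stopping.} Our algorithm, \alg, has a single loop for each step of the horizon. One dynamic program chooses the next policy and decides when to leave the loop. There are no reachability estimates, partitions of the states, accuracy epochs, restarts or replayed policies, and there is no separate final round.
\item \emph{A self-contained proof.} We recover both parts of the theorem of \citet{wsj}, with the same power of $H$ in the leading term. We invoke no regret bound, reward-free exploration guarantee or minimax theorem. The complete argument, including navigation under unknown dynamics, takes about four pages.
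\item \emph{A better lower-order term.} Our lower-order term is $\widetilde{O}(S^2AH^5\log(1/\delta)/\epsilon)$ for $S$ states and $A$ actions, with no hidden dependence on $\delta$. Removing the extra dependence on $\delta$ from this term was left open in \citet[Remark~4.2]{wsj}.
\end{itemize}

\paragraph{A Motivating Example.}
Suppose the dynamics are known and we want $n$ visits to each of $p$ states at a fixed step. Suppose also that some policy reaches each of them with probability at least $w$. We need not find that policy. In episode $t$, simply maximize the probability $v_t$ of reaching an unfinished state, and charge $1/v_t$ to that state if one is reached. Every episode has expected charge one. While the $i$th last state to finish is unfinished, $v_t\ge iw$, so this state is charged at most $n/(iw)$ in all. The expected number of episodes is thus at most $(n/w)(1+\log p)$. Our proof is this calculation, with confidence widths in place of indicators and an optimistic estimate in place of $v_t$.

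\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and the origins of the ideas we use. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} states the theorem. Section~\ref{sec:alg} gives the algorithm and outlines its analysis, and Section~\ref{sec:conclusion} lists two open questions. Appendices~\ref{app:proof} and~\ref{app:plan} contain the full proof.

\section{Related Work}\label{sec:related}

\paragraph{The Gap-Visitation Bound.}
The only earlier proof of the theorem that we know is that of \citet{wsj}. We keep their reduction to bandits: fix the policy from the last step to the first, estimate action values by rollouts, and eliminate actions state by state. Lemmas~\ref{lem:global} and~\ref{lem:live} below are versions of their arguments. The reduction rests on action elimination \citep{evendar} and the performance-difference lemma \citep{kakade}, and the backward construction also appears in \citet{psdp}. What we replace is the exploration procedure and its analysis. These make up most of their proof and depend on a first-order regret bound for \textsc{Euler} \citep{euler}.

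\paragraph{Coverage.}
The closest later work is \citet{covgame}. Their \textsc{CovGame} collects a prescribed number of visits to each state-action pair at a nearly optimal rate, and they relate this rate to the gap-visitation complexity. Their own identification bound is in terms of policy gaps. \textsc{CovGame} is a natural substitute for the exploration routine of \moca, but it uses two no-regret learners with first-order guarantees and a dyadic grouping of the targets, and the targets must still be supplied by an outer algorithm.

For deterministic MDPs with known transitions, \citet{eprl} combine elimination with two greedy rules, one maximizing coverage and the other maximizing confidence width, and compare the result with an optimal flow. Our rule is close in spirit to theirs. The charging argument we use to analyze it is that of \citet{chvatal} for weighted set cover.

\paragraph{Planning Toward Uncertainty.}
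Acting greedily on an error bound until the bound is small goes back to \citet{fiechter}; see also \citet{rfucrl}. Our planner adapts the clipped recursion of \citet{menard}, which has bonuses of order $1/n$ and an inflation factor $1+1/H$. Entrywise multiplicative control of the transition kernel is used by \citet{qiao}, among others. Our contribution is to show that such a planner, rewarded with the widths of the unresolved states, already attains the gap-visitation complexity.

\paragraph{Other Instance-Dependent Bounds.}
\citet{pedel} and \citet{narang} prove bounds in terms of policy gaps, using algorithms that enumerate policies. The former show that their measure and the gap-visitation complexity are incomparable. \citet{optimistic} analyze a reward-optimistic algorithm under another notion of gap. \citet{kone} obtain optimal rates for exact identification as $\delta\to0$. These guarantees differ from the finite-time bound studied here.

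\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural, $[H]=\{1,\dots,H\}$, and $|I|$ is the length of an interval $I$. We write $y\lesssim z$ if $y\le cz$ for a universal constant $c$.

\paragraph{Markov Decision Processes.}
An MDP $\cM$ has a set $\cS$ of $S$ states, a set $\cA$ of $A\ge2$ actions, and horizon $H$. An episode starts at $s_1\sim P_0$. At step $h$ the agent picks $a_h$, receives a random reward $R_h\in[0,1]$ whose law depends on $(h,s_h,a_h)$, and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. All these laws are unknown. We regard $P_0$ as the transition out of a dummy pair $(s_0,a_0)$, the only state-action pair at step $0$.

Policies are Markov and may be randomized. We write $Q_h^\pi$ and $V_h^\pi$ for the expected reward from step $h$ onward under $\pi$, given the state-action pair or the state, with $V_{H+1}^\pi=0$ and $V_0^\pi=\E[V_1^\pi(s_1)]$. The optimal values are $Q_h^\star$ and $V_h^\star$, and $\pi^\star$ is a deterministic policy attaining them at every state and step. Visitation probabilities and maximum reachabilities are
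\[
w_h^\pi(s,a):=\Pr_\pi[s_h=s,\,a_h=a],\qquad W_h(s):=\max_\pi\Pr_\pi[s_h=s].
\]

\paragraph{Gaps.}
Let $\Delta_h(s,a):=V_h^\star(s)-Q_h^\star(s,a)$. If $a$ is the only optimal action at $(s,h)$, its \emph{effective gap} is $\gap_h(s,a):=\min_{a'\ne a}\Delta_h(s,a')$. In every other case $\gap_h(s,a):=\Delta_h(s,a)$.

\paragraph{The PAC Problem.}
A policy $\pihat$ is $\epsilon$-optimal if $V_0^\star-V_0^{\pihat}\le\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC if, on every MDP, it stops and returns such a policy with probability at least $1-\delta$. We assume $\epsilon\le H$, since otherwise every policy qualifies.

\section{The Gap-Visitation Bound}\label{sec:results}

We first recall the complexity measure.

\begin{defn}[Gap-Visitation Complexity; \citealp{wsj}]\label{def:complexity}
For $h\in[H]$, let
\[
\cC_h:=\inf_\pi\max_{s,a}\min\left\{\frac{1}{w_h^\pi(s,a)\gap_h(s,a)^2},\ \frac{W_h(s)^2}{w_h^\pi(s,a)\epsilon^2}\right\},
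\]
where $1/0=\infty$ and the second entry is $0$ if $W_h(s)=0$. Let $\opt_h(\epsilon):=\{(s,a):W_h(s)\gap_h(s,a)\le3\epsilon\}$. Then
\[
\cC(\cM,\epsilon):=\sum_{h=1}^H\left(\cC_h+\frac{H^2|\opt_h(\epsilon)|}{\epsilon^2}\right),\qquad
\cC^\star(\cM):=\sum_{h=1}^H\inf_\pi\max_{s,a}\frac{1}{w_h^\pi(s,a)\gap_h(s,a)^2}.
\]
\end{defn}

Throughout the paper we use
\[
\epsst:=\min_{s,a,h}\frac{W_h(s)\gap_h(s,a)}{3},\qquad
\epsbar:=\max\{\epsilon,\epsst\},\qquad
\Lambda:=\log\frac{eSAH^2}{\epsbar},\qquad
\iota:=\log\frac{8S^2AH}{\delta}.
\]
Of these, the algorithm knows only $\iota$.

\begin{thm}\label{thm:main}
Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, \alg returns a deterministic $\epsilon$-optimal policy after at most
\[
c\left(H^2\Lambda^2\,\cC(\cM,\epsilon)+\frac{S^2AH^5\Lambda}{\epsbar}\right)\iota
\]
episodes, where $c$ is a universal constant. If $\epsilon<\epsst$, then on the same event it returns $\pi^\star$ after at most
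\[
c\left(H^2\Lambda^2\,\cC^\star(\cM)+\frac{S^2AH^5\Lambda}{\epsst}\right)\iota
\]
episodes, a bound that does not depend on $\epsilon$. Each iteration of the algorithm takes $O(S^2AH)$ operations.
\end{thm}

\subsection{Interpreting the Bound}

Theorem~2 of \citet{wsj} gives the bounds
\[
\cC(\cM,\epsilon)H^2c_\epsilon\log\tfrac1\delta+\frac{C_{\mathrm{LOT}}(\epsilon)}{\epsilon}
\qquad\text{and}\qquad
\cC^\star(\cM)H^2c_{\epsst}\log\tfrac1\delta+\frac{C_{\mathrm{LOT}}(\epsst)}{\epsst}
\]
in the same two cases. There $c_\epsilon$ is polylogarithmic in $SAH/\epsilon$, and $C_{\mathrm{LOT}}(\epsilon)$ is polynomial in $S,A,H,\log\frac1\epsilon$ and $\log\frac1\delta$. In the customary range $\epsilon\le1$, $\delta\le1/2$, we have $\Lambda\lesssim\log(SAH/\epsbar)$ and $\iota\lesssim\log(SAH)\log\frac1\delta$. Theorem~\ref{thm:main} therefore gives both bounds, with
\[
c_\epsilon\lesssim\log^3\frac{SAH}{\epsilon},\qquad
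C_{\mathrm{LOT}}(\epsilon)\lesssim S^2AH^5\log^2\Big(\frac{SAH}{\epsilon}\Big)\log\frac1\delta .
\]

\begin{rem}[Conventions for Exact Identification]
The original threshold is the minimum of $\epsst$ and $2H^2S\min_{s,h}W_h(s)$. This equals $\epsst$ because gaps are at most $H$. Uniqueness of optimal actions follows from $\epsst>0$, so we need not assume it.

The original statement prints $\Delta$ in $\epsst$ and $\cC^\star$, while its proof uses $\gap$, as we do. One could instead keep $\Delta$ and range over suboptimal actions only. This leaves $\epsst$ unchanged and changes $\cC^\star$ by at most a factor of two: at each state of step $h$, move half the probability of a second-best action to the best one.
\end{rem}

\section{Algorithm and Proof Sketch}\label{sec:alg}

\subsection{Algorithm Intuition}

\paragraph{Widths Certify the Policy.}
The algorithm runs in \emph{stages} $h=H,\dots,1$. When stage $h$ begins, $\pihat_{h+1},\dots,\pihat_H$ are fixed. Each state $s$ at step $h$ is then a bandit with means $Q_h^{\pihat}(s,\cdot)$, which we can sample by rollouts. Let $g(s)$ be the length of the widest confidence interval among the surviving actions at $s$, or zero if only one survives. Choosing any survivor loses at most $2g(s)$. So the stage can end once $\max_\pi\E_\pi[g(s_h)]\le\epsilon/(2H)$. Until then, we play a policy that approximately attains this maximum.

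\paragraph{Constant Factors Suffice.}
The maximum depends on the unknown dynamics, but we need it only up to a constant factor. We can thus afford a factor $e^{O(1/H)}$ at each step. With this slack, the error in a transition probability after $n$ visits is of order $1/n$ instead of $1/\sqrt n$. This is why navigation costs $1/\epsilon$ instead of $1/\epsilon^2$.

\subsection{Detailed Algorithm Description and Proof Sketch}

\paragraph{Confidence Intervals.}
In stage $h$, each pair $x=(s,a)$ has an interval $I(x)$, initially $[0,H]$. Suppose $x$ has been played at step $h$ in $n\ge1$ episodes of this stage, and the returns $\sum_{k=h}^HR_k$ of those episodes have average $\widehat q$. Then
\begin{equation}\label{eq:interval}
I(x):=\Big\{y\in[0,H]:\ |y-\widehat q|\le H\sqrt{(\iota+\log n)/n}\Big\}.
\end{equation}

\paragraph{The Inflated Kernel.}
For $0\le k<H$, let $N_k(x,s')$ count the past episodes, from all stages, with $(s_k,a_k)=x$ and $s_{k+1}=s'$. Put $N_k(x):=\sum_{s'}N_k(x,s')$ and $N_k^+(x):=\max\{1,N_k(x)\}$. We plan with the unnormalized weights
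\begin{equation}\label{eq:kernel}
\Pbar_k(s'|x):=e^{1/H}\,\frac{N_k(x,s')+H\iota}{N_k^+(x)}.
\end{equation}
Given $g:\cS\to[0,H]$, set $U_h:=g$, and for $k=h-1,\dots,0$ set
\begin{equation}\label{eq:plan}
U_k(s):=\min\Big\{H,\ \max_a\sum_{s'}\Pbar_k(s'|s,a)\,U_{k+1}(s')\Big\}.
\end{equation}
Let $\rho_k(s)$ be a maximizing action, and let $v:=U_0(s_0)$. Algorithm~\ref{alg:main} is the entire procedure.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} tolerance $\epsilon$, confidence $\delta$
\For{$h=H,H-1,\dots,1$}
  \State $\cA(s)\gets\cA$ and $I(s,a)\gets[0,H]$ for all $s,a$
  \Loop
    \State for all $s$: $g(s)\gets\max_{a\in\cA(s)}|I(s,a)|$ if $|\cA(s)|\ge2$, and $g(s)\gets0$ otherwise
    \State compute $\rho$ and $v$ from $g$ by \eqref{eq:plan} \Comment{planning step}
    \If{$v\le\epsilon/(2H)$} \textbf{break} \EndIf
    \State play an episode: $\rho$ before step $h$, then $a_h\in\arg\max_{a\in\cA(s_h)}|I(s_h,a)|$, then $\pihat$
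    \State update the counts and the interval $I(s_h,a_h)$
    \State $\cA(s_h)\gets\{a\in\cA(s_h):\ \max I(s_h,a)\ge\min I(s_h,a')\text{ for all }a'\in\cA(s_h)\}$
  \EndLoop
  \State for all $s$: $\pihat_h(s)\gets$ any element of $\cA(s)$
\EndFor
\State \textbf{return} $\pihat$
\end{algorithmic}
\end{algorithm}

The sets $\cA(s)$ are never empty, since an action with the largest lower endpoint survives each update. The cost of an iteration is dominated by the $O(S^2AH)$ operations in \eqref{eq:plan}.

\paragraph{Proof Sketch.}
The planned value $v$ is at least $\max_\pi\E_\pi[g(s_h)]$, which gives correctness. It is also at most a constant times the expected width met in the next episode, plus a navigation error whose sum grows logarithmically (Lemma~\ref{lem:plan}). Charge $g(s_h)/v$ to the pair $(s_h,a_h)$ in each episode. Up to a constant factor and the navigation error, the length of the stage is at most the total charge.

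For pairs in $\opt_h(\epsilon)$, we use only that $v>\epsilon/(2H)$. This yields the term $H^4|\opt_h(\epsilon)|/\epsilon^2$. Any other pair $x$ is resolved before the width at its state falls below $\gap_h(x)/3$. This limits the total width it collects, and it also keeps $v$ large while many such pairs are unresolved. The set cover argument then yields the term $H^2\cC_h$ (Lemma~\ref{lem:charge}).

\section{Conclusion}\label{sec:conclusion}

Greedy pursuit of confidence width attains the gap-visitation complexity. Reachabilities and optimal allocations enter only as comparators in the analysis. We leave two questions open.
\begin{itemize}[leftmargin=*]
\item The factor $H^2$ multiplying $\cC(\cM,\epsilon)$ comes from Hoeffding's inequality. Can the charging argument be combined with variance-sensitive intervals to reduce it?
\item Our certificate maximizes over all policies, although only $\pi^\star$ matters for the final value. Does restricting it to plausibly optimal policies give an equally short proof of a policy-gap bound?
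\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Notation.}
We work within one stage $h$ and abbreviate $q:=Q_h^{\pihat}$. This function depends only on $\pihat_{h+1},\dots,\pihat_H$, so it is fixed during the stage. A pair $x=(s,a)$ is \emph{separated} if $x\notin\opt_h(\epsilon)$. It is \emph{live} if $a\in\cA(s)$ and $|\cA(s)|\ge2$. The set of live pairs can only shrink during a stage.

Number the episodes of the stage $t=1,2,\dots$. Let $v_t$ be the value planned just before episode $t$, and let $\E_t$ denote expectation given the history at that moment. Using the widths and counts at that moment and the trajectory of episode $t$, define
\[
x_t:=(s_h,a_h),\qquad
\gamma_t:=g(s_h),\qquad
\beta_t:=H\sum_{k=0}^{h-1}\min\Big\{1,\frac{2SH\iota}{N_k^+(s_k,a_k)}\Big\}.
\]
Thus $\gamma_t$ is the width met in the episode, and $\beta_t$ is its navigation error. Finally, let
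\[
\eta:=\frac{\epsbar}{2H},\qquad Z_t:=\frac{\gamma_t+\beta_t}{\max\{v_t,\eta\}}\in\Big[0,\frac{2H^2}{\eta}\Big].
\]

\paragraph{Good Events.}
Let $\cE$ be the event that the following hold in every stage that is reached.
\begin{enumerate}[label=(E\arabic*)]
\item At every planning step, for all $k,x,s'$,
\[
P_k(s'|x)\le\Pbar_k(s'|x)\le e^{2/H}\Big(P_k(s'|x)+\frac{2H\iota}{N_k^+(x)}\Big).
\]
\item At all times, $q(x)\in I(x)$ for all $x$.
\item Whenever the stage has at least $T$ episodes, $\sum_{t\le T}\E_t[Z_t]\le e\big(\sum_{t\le T}Z_t+2H^2\iota/\eta\big)$.
\end{enumerate}
The next two lemmas are proved in Appendices~\ref{app:good} and~\ref{app:plan}, independently of the rest of the argument.

\begin{lem}\label{lem:good}
$\Pr[\cE]\ge1-\delta$.
\end{lem}

\begin{lem}[Planning]\label{lem:plan}
On $\cE$, the following hold in stage $h$.
\begin{enumerate}[label=(\alph*)]
\item At every planning step, $v\ge\E_\pi[g(s_h)]$ for every policy $\pi$.
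\item For every episode $t$, $v_t\le e^2\,\E_t[\gamma_t+\beta_t]$.
\item If the stage has at least $T$ episodes, then $\sum_{t\le T}\beta_t\le8S^2AH^3\iota\log(e+T/\iota)$.
\end{enumerate}
\end{lem}

In Appendices~\ref{app:correct}--\ref{app:finish} we assume $\cE$, and the reasoning is deterministic.

\subsection{Correctness}\label{app:correct}

\begin{lem}\label{lem:local}
At every planning step, each $a\in\cA(s)$ satisfies $\max_{a'\in\cA}q(s,a')-q(s,a)\le2g(s)$.
\end{lem}
\begin{proof}
Let $a'$ maximize $q(s,\cdot)$. By (E2), no interval at $s$ ever lies strictly above $I(s,a')$, so $a'$ is never removed. If $\cA(s)=\{a'\}$, both sides are zero. Otherwise $I(s,a)$ and $I(s,a')$ have length at most $g(s)$. They intersect, or else one of the two actions would have been removed. The claim now follows from (E2).
\end{proof}

Once stage $h$ has ended, let $D_h:=\max_\pi\E_\pi[V_h^\star(s_h)-V_h^{\pihat}(s_h)]$, and let $D_{H+1}:=0$. By the Bellman equations, in stage $h$ every policy $\pi$ satisfies
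\begin{equation}\label{eq:bellman}
\E_\pi\big[Q_h^\star(s_h,a_h)-q(s_h,a_h)\big]=\E_\pi\big[V_{h+1}^\star(s_{h+1})-V_{h+1}^{\pihat}(s_{h+1})\big]\le D_{h+1}.
\end{equation}

\begin{lem}\label{lem:global}
If stage $h$ ends, then $D_h\le D_{h+1}+\epsilon/H$. In particular, $D_h\le\epsilon$.
\end{lem}
\begin{proof}
Fix $\pi$. The law of $s_h$ does not depend on $\pi_h$, so we may assume $\pi_h=\pi_h^\star$. Then
\[
V_h^\star(s_h)-V_h^{\pihat}(s_h)=\big[Q_h^\star(s_h,a_h)-q(s_h,a_h)\big]+\big[q(s_h,a_h)-q(s_h,\pihat_h(s_h))\big].
\]
The first bracket has expectation at most $D_{h+1}$ by \eqref{eq:bellman}. For the second, apply Lemmas~\ref{lem:local} and~\ref{lem:plan}(a) at the last planning step of the stage. Its expectation is at most $2\E_\pi[g(s_h)]\le2v\le\epsilon/H$.
\end{proof}

\subsection{Sample Complexity}\label{app:complexity}

We first show that live separated pairs keep the planned value large.

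\begin{lem}\label{lem:live}
At every planning step, each live separated pair $x=(s,a)$ satisfies $g(s)\ge\gap_h(x)/3$. Consequently, for every policy $\pi$,
\begin{equation}\label{eq:vlarge}
3v\ \ge\sum_{x\text{ live and separated}}w_h^\pi(x)\,\gap_h(x).
\end{equation}
\end{lem}
\begin{proof}
Apply \eqref{eq:bellman} to a policy that reaches $s$ with probability $W_h(s)$ and then plays $a^\star:=\pi_h^\star(s)$. We have $Q_h^\star\ge q$ everywhere, and $D_{h+1}\le\epsilon$ by Lemma~\ref{lem:global}. Since $x$ is separated,
\[
V_h^\star(s)-q(s,a^\star)\le\epsilon/W_h(s)\le\gap_h(x)/3 .
\]
Some $a'\in\cA(s)$ has $\Delta_h(s,a')\ge\gap_h(x)$: take $a'=a$ unless $a$ is the unique optimal action, in which case take any other survivor. By Lemma~\ref{lem:local},
\[
\gap_h(x)\le V_h^\star(s)-q(s,a')
=\big[V_h^\star(s)-q(s,a^\star)\big]+\big[q(s,a^\star)-q(s,a')\big]
\le\gap_h(x)/3+2g(s).
\]
This proves the first claim. The second follows because $v\ge\sum_{s,a}w_h^\pi(s,a)g(s)$ by Lemma~\ref{lem:plan}(a).
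\end{proof}

\begin{lem}\label{lem:floor}
Every episode has $v_t\ge\eta$. If $\epsilon<\epsst$, a stage ends only when no pair is live.
\end{lem}
\begin{proof}
If $\epsilon\ge\epsst$, the first claim follows from the stopping rule. Suppose $\epsilon<\epsst$, so that every pair is separated. If no pair is live, then $g=0$, so $v=0$ and the stage ends. If $x=(s,a)$ is live, apply \eqref{eq:vlarge} to a policy with $w_h^\pi(x)=W_h(s)$. This gives $v\ge\epsst$, which exceeds both $\eta$ and the stopping threshold.
\end{proof}

Now fix any $T\ge1$ such that stage $h$ has at least $T$ episodes, and put
\[
\ell:=\log(e+T/\iota),\qquad\sigma^2:=24H^2\iota\ell .
\]

\begin{lem}[Charging]\label{lem:charge}
For every set $\cX\subseteq\cS\times\cA$,
\begin{equation}\label{eq:any}
\sum_{t\le T:\ x_t\in\cX}\frac{\gamma_t}{v_t}\le\frac{2\sigma}{\eta}\sqrt{|\cX|T}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sep}
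\sum_{t\le T:\ x_t\text{ separated}}\frac{\gamma_t}{v_t}\le18\sigma^2\Lambda\,\cC_h .
\end{equation}
\end{lem}
\begin{proof}
Call episode $t\le T$ a visit to $x$ if $x_t=x$. Let $m(x)$ count the visits at whose start $x$ is live. These are the first $m(x)$ visits, and all later ones have $\gamma_t=0$. At the $j$th visit with $j\le m(x)$, the action played has the widest interval, so
\begin{equation}\label{eq:width}
\gamma_t=|I(x)|\le\sigma/\sqrt j .
\end{equation}
For $j=1$ this holds because $H\le\sigma$. For $j\ge2$ it follows from \eqref{eq:interval}, since $n=j-1\ge j/2$ and $\iota+\log n\le\iota+\log\iota+\log(T/\iota)\le3\iota\ell$. Summing over $j$ gives
\begin{equation}\label{eq:total}
\sum_{t\le T:\ x_t=x}\gamma_t\le2\sigma\sqrt{m(x)} .
\end{equation}
Since $v_t\ge\eta$ and $\sum_xm(x)\le T$, the Cauchy--Schwarz inequality gives \eqref{eq:any}.

For \eqref{eq:sep}, we may assume that some pair is separated. List the separated pairs as $x^1,\dots,x^p$, starting with those that stay live longest, and put $u_i:=1/\gap_h(x^i)$. If $m(x^i)\ge1$, then Lemma~\ref{lem:live} and \eqref{eq:width} at visit $m(x^i)$ give $\sqrt{m(x^i)}\le3\sigma u_i$. By \eqref{eq:total},
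\begin{equation}\label{eq:num}
\sum_{t\le T:\ x_t=x^i}\gamma_t\le6\sigma^2u_i .
\end{equation}

Next, let $\cC_h(\pi)$ be the maximum over $(s,a)$ in the definition of $\cC_h$, and consider any $\pi$ for which it is finite (the uniform policy is one). For a separated pair, the minimum in that definition equals its first entry. Hence $u_j\le\cC_h(\pi)\,w_h^\pi(x^j)\gap_h(x^j)$ for all $j$. Whenever $x^i$ is live, so are $x^1,\dots,x^{i-1}$. Summing over $j\le i$, applying \eqref{eq:vlarge}, and taking the infimum over $\pi$, we obtain
\begin{equation}\label{eq:den}
u_1+\dots+u_i\le3\,\cC_h\,v_t\qquad\text{whenever $x^i$ is live at the start of episode $t$.}
\end{equation}
By \eqref{eq:num} and \eqref{eq:den}, the left side of \eqref{eq:sep} is at most
\[
18\sigma^2\cC_h\sum_{i=1}^p\frac{u_i}{u_1+\dots+u_i}
\le18\sigma^2\cC_h\Big(1+\log\frac{u_1+\dots+u_p}{u_1}\Big),
\]
where we compared the terms $i\ge2$ with $\int dy/y$. A separated pair satisfies $3\epsbar\le W_h(s)\gap_h(s,a)\le\gap_h(s,a)\le H$. So $1/H\le u_i\le1/\epsbar$, and the last parenthesis is at most $1+\log(SAH/\epsbar)\le\Lambda$.
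\end{proof}

\subsection{Completing the Proof}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, it suffices to argue on $\cE$. Consider a stage $h$ that is reached, with $T$ and $\ell$ as above. Lemmas~\ref{lem:floor} and~\ref{lem:plan}(b) give $\E_t[Z_t]\ge e^{-2}$ for every $t\le T$. By (E3) and Lemma~\ref{lem:plan}(c),
\begin{equation}\label{eq:master}
T\le e^3\bigg(\sum_{t\le T}\frac{\gamma_t}{v_t}+\frac1\eta\sum_{t\le T}\beta_t+\frac{2H^2\iota}{\eta}\bigg)
\lesssim\sum_{t\le T}\frac{\gamma_t}{v_t}+\frac{S^2AH^4\iota\ell}{\epsbar}.
\end{equation}
We use this twice, first to bound $\ell$ and then to bound $T$. Both times we use that the right side of \eqref{eq:any} is a constant times $\sqrt{T\cdot H^4|\cX|\iota\ell/\epsbar^2}$, and that $T\lesssim\sqrt{TB}+B'$ implies $T\lesssim B+B'$.

\smallskip\noindent\textbf{Bounding the logarithm.}
Apply \eqref{eq:any} with $\cX=\cS\times\cA$, and write $Y:=SAH^2/\epsbar\ge SAH$. Then \eqref{eq:master} gives
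\[
\frac T\iota\lesssim\Big(\frac{SAH^4}{\epsbar^2}+\frac{S^2AH^4}{\epsbar}\Big)\ell\le2Y^3\sqrt{e+T/\iota}.
\]
Hence $T/\iota\lesssim Y^6$, and so $\ell\lesssim\log(eY)=\Lambda$.

\smallskip\noindent\textbf{Bounding the number of episodes.}
Now apply \eqref{eq:any} with $\cX=\opt_h(\epsilon)$, and \eqref{eq:sep} to the other pairs. Since $\ell\lesssim\Lambda$ and $\epsbar\ge\epsilon$, \eqref{eq:master} gives
\[
T\lesssim\Big(H^2\Lambda\,\cC_h+\frac{H^4|\opt_h(\epsilon)|}{\epsilon^2}+\frac{S^2AH^4}{\epsbar}\Big)\Lambda\iota .
\]
This holds for every $T$ that the stage attains, so the stage ends within this many episodes. Thus all stages are reached and end, and summing over $h$ gives the first bound of the theorem. By Lemma~\ref{lem:global}, $V_0^\star-V_0^{\pihat}=D_1\le\epsilon$.

\smallskip\noindent\textbf{Exact identification.}
Suppose $\epsilon<\epsst$. Then $\epsbar=\epsst$ and every pair is separated at every step. So $\cC(\cM,\epsilon)=\cC^\star(\cM)$, and the second bound coincides with the first. By Lemma~\ref{lem:floor}, every stage ends with $g=0$. By Lemma~\ref{lem:local}, $\pihat_h(s)$ then maximizes $Q_h^{\pihat}(s,\cdot)$ for all $s$ and $h$. Backward induction on $h$ gives $Q_h^{\pihat}=Q_h^\star$. Optimal actions are unique because $\epsst>0$, so $\pihat=\pi^\star$.
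\end{proof}

\subsection{The Good Events Hold}\label{app:good}

We use two classical inequalities.
\begin{itemize}[leftmargin=*]
\item \citet{hoeffding}: the average of $n$ i.i.d.\ variables in $[0,H]$ differs from its mean by more than $r$ with probability at most $2e^{-2nr^2/H^2}$.
\item \citet{ville}: a nonnegative supermartingale that starts at $1$ ever exceeds $y>0$ with probability at most $1/y$.
\end{itemize}
The following form of the multiplicative Chernoff bound is standard.

\begin{lem}\label{lem:chernoff}
Let $X_t\in[0,1]$ be adapted to a filtration $(\cF_t)$, let $\mu_t:=\E[X_t|\cF_{t-1}]$, and let $\lambda>0$. With probability at least $1-2e^{-\iota}$, for all $n$,
\[
\sum_{t\le n}X_t\le e^\lambda\Big(\sum_{t\le n}\mu_t+\frac\iota\lambda\Big)
\qquad\text{and}\qquad
\sum_{t\le n}\mu_t\le e^\lambda\Big(\sum_{t\le n}X_t+\frac\iota\lambda\Big).
\]
\end{lem}
\begin{proof}
For real $\theta$, convexity gives $\E[e^{\theta X_t}|\cF_{t-1}]\le1+(e^\theta-1)\mu_t\le\exp((e^\theta-1)\mu_t)$. So $\exp\big(\sum_{t\le n}[\theta X_t-(e^\theta-1)\mu_t]\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$ its exponent never exceeds $\iota$. Take $\theta=\pm\lambda$, and use $e^\lambda-1\le\lambda e^\lambda$ and $1-e^{-\lambda}\ge\lambda e^{-\lambda}$.
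\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
When applying Lemma~\ref{lem:chernoff}, we set $X_t=0$ for episodes that are never played.

(E1). Fix $(k,x,s')$, and index the episodes of the whole run by $t$. Let $X_t$ indicate that episode $t$ has $(s_k,a_k)=x$ and $s_{k+1}=s'$. Let $\cF_{t-1}$ be the history up to and including $(s_k,a_k)$ in episode $t$. The two sums in Lemma~\ref{lem:chernoff} are then $N_k(x,s')$ and $N_k(x)P_k(s'|x)$. With $\lambda=1/H$, its conclusions and \eqref{eq:kernel} give (E1) when $N_k(x)\ge1$. When $N_k(x)=0$, (E1) holds because $\Pbar_k(s'|x)=e^{1/H}H\iota\ge1$. There are at most $S^2AH$ triples, so (E1) fails with probability at most $2S^2AHe^{-\iota}$.

(E2). Fix $h$ and $x$, and condition on the history at the start of stage $h$. Each time $x$ is played at step $h$ in this stage, the return that follows has the same conditional law given the past, with mean $q(x)$. These returns are therefore the initial terms of an i.i.d.\ sequence in $[0,H]$. By Hoeffding's inequality, the $n$th interval misses $q(x)$ with probability at most $2e^{-2\iota}/n^2$. Summing over $n$, $x$ and $h$, (E2) fails with probability at most $4SAHe^{-\iota}$.

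(E3). Condition on the history at the start of a stage, and apply Lemma~\ref{lem:chernoff} with $\lambda=1$ to $X_t=\eta Z_t/(2H^2)$. Summing over stages, (E3) fails with probability at most $2He^{-\iota}$.

The three probabilities add up to at most $8S^2AHe^{-\iota}=\delta$.
\end{proof}

\section{Planning with the Inflated Kernel}\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
(a) Let $G_k(s)\in[0,H]$ be the expectation of $g(s_h)$ when $\pi$ is run from state $s$ at step $k$. Then $G_h=U_h$. If $G_{k+1}\le U_{k+1}$, the lower bound in (E1) gives
\[
G_k(s)\le\max_a\sum_{s'}P_k(s'|s,a)G_{k+1}(s')\le\max_a\sum_{s'}\Pbar_k(s'|s,a)U_{k+1}(s').
\]
Since also $G_k\le H$, we get $G_k\le U_k$. The claim is the case $k=0$.

(b) Let $x=(s,\rho_k(s))$. The upper bound in (E1) and $0\le U_{k+1}\le H$ give
\[
U_k(s)\le e^{2/H}\bigg(\sum_{s'}P_k(s'|x)U_{k+1}(s')+H\min\Big\{1,\frac{2SH\iota}{N_k^+(x)}\Big\}\bigg),
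\]
where the minimum with $1$ is allowed because $U_k(s)\le H$. The episode follows $\rho$ before step $h$. Iterating this inequality over $k=0,\dots,h-1$ therefore gives $v_t\le e^{2h/H}\,\E_t[\gamma_t+\beta_t]$, and $h\le H$.

(c) Put $M:=4SH\iota$, and fix $k$ and $x$. At the start of the $j$th episode of the stage with $(s_k,a_k)=x$, we have $N_k^+(x)\ge\max\{1,j-1\}\ge j/2$. So $(k,x)$ contributes at most
\[
H\sum_{j=1}^T\min\Big\{1,\frac Mj\Big\}\le H\sum_{j=1}^T\frac{2M}{M+j}\le2HM\log\Big(1+\frac TM\Big)\le8SH^2\iota\log\Big(e+\frac T\iota\Big)
\]
to $\sum_{t\le T}\beta_t$. There are at most $SAH$ choices of $(k,x)$.
\end{proof}

\end{document}
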